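# The Exact Price of Unknown Covariate Shift in Binary Classifier Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Balsubramani and Freund found the minimax way to aggregate an ensemble on unlabeled data, including when the test examples are reweighted by a known covariate shift. We determine how much of their guarantee survives when the shift is unknown at training time. For every loss with a convex potential well, we characterize all attainable multiplicative and additive guarantees by an inequality about a single example. Ensembles of $\pm1$ classifiers give the lower bound, and an efficient algorithm matches it.

When weights differ by a factor of at most $K$, the optimal factor is $2-1/K$ for 0-1 loss, $(2K/(K+1))^2$ for square loss, $\sqrt K$ for AdaBoost loss, and $K$ for log loss. For 0-1, square and log loss, these factors do not improve if each example's weight is revealed at prediction time. Sublinearly many samples from the shifted distribution do not improve any of them.

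## 1 Introduction

Suppose we hold $p$ classifiers, a bound on the error rate of each, and their predictions on a pool of $n$ unlabeled examples. Balsubramani and Freund [2, 3] showed how to combine them with the smallest possible worst-case loss. Now suppose the result will be evaluated on a population in which some examples occur more often than others, and we do not know which. How close can one predictor come to being minimax optimal for all such populations at once?

Section 3.1 of [3] solves the problem when the frequencies are known, and leaves the uncertain case open. If the frequencies differ by a factor of at most $K$, then ignoring them trivially costs at most a factor $K$. We know of no better earlier bound for this game, and of no lower bound.

This paper determines the cost exactly. For some losses the unweighted predictor of [3] cannot be improved, and for others we replace it with an optimal one.

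### 1.1 Preliminaries

As in [3], the ensemble is given by its prediction matrix $\mathbf F\in[-1,1]^{p\times n}$ and a vector $\mathbf b$ of lower bounds on its correlations with the labels. We code labels as $y\in\{0,1\}$, and write $q_j$ for the probability that example $j$ is positive. The labelings consistent with the ensemble form the polytope
$$Q=\{q\in[0,1]^n:\ \tfrac1n\mathbf F(2q-\mathbf 1)\ge \mathbf b\},$$
which is assumed nonempty. Operations on vectors are componentwise, $\langle v\rangle=\frac1n\sum_j v_j$, and $0\cdot\infty=0$.

### 1.2 Loss Functions

A prediction $g\in[-1,1]$ costs $\ell_y(g)$ on label $y$. Put $\ell(q,g)=q\ell_1(g)+(1-q)\ell_0(g)$.

**Assumption 1.** The partial losses $\ell_0,\ell_1:[-1,1]\to[0,\infty]$ are continuous, and finite on $(-1,1)$. The loss $\ell_0$ is nondecreasing and $\ell_1$ is nonincreasing. The set
$$S=\{(s_0,s_1)\in\mathbb R^2:\ s_0\ge\ell_0(g)\text{ and }s_1\ge\ell_1(g)\text{ for some }g\}$$
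is convex.

In terms of the potential well $\Psi$ of [3], $S=\{s: s_0+s_1\ge\Psi(s_0-s_1)\}$. So $S$ is convex exactly when $\Psi$ is, which is the case in which [3] gives an efficient algorithm. This covers the convex losses and the proper losses considered there.

For $s\in S$, let $g[s]$ be a prediction with $\ell_y(g[s])\le s_y$ for both $y$. The *entropy* of the loss is
$$H(q)=\min_g\ell(q,g)=\inf_{s\in S}\,[qs_1+(1-q)s_0].$$
It is concave and continuous on $[0,1]$.

### 1.3 Minimax Formulation

A shift is a weight vector $r\in W_K^n$, where $W_K=[1,K]$ and $W_\infty=[1,\infty)$. It gives example $j$ probability proportional to $r_j$. We take $K>1$ throughout. A predictor trained with knowledge of $r$ can guarantee
$$V(r):=\min_{g\in[-1,1]^n}\max_{q\in Q}\,\langle r\,\ell(q,g)\rangle=\max_{q\in Q}\,\langle r\,H(q)\rangle. \tag{1}$$
This is the game solved in [3, Thm. 6]. The equality is the maximum-entropy duality of [4], and follows from the minimax theorem on $S^n\times Q$. We always use that theorem in Sion's form [9]: a continuous convex-concave function on a product of convex sets, one of them compact, has equal inf-sup and sup-inf.

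We consider two classes of rules trained without $r$.

- A **blind** rule is a vector $g\in[-1,1]^n$.
- A **local** rule consists of functions $g_j:W_K\to[-1,1]$, and predicts $g_j(r_j)$. It sees the weight of the current example but cannot retrain on the other weights.

In either case $g(r)$ denotes the vector of predictions.

**Definition 1 (Attainable Guarantee).** A pair $\alpha,\beta\ge0$ is *attainable* by a class of rules if every ensemble has a rule in the class with
$$\langle r\,\ell(q,g(r))\rangle\le\alpha V(r)+\beta\langle r\rangle\qquad\text{for all }q\in Q,\ r\in W_K^n. \tag{2}$$

Taking $\beta=0$ asks for a competitive ratio, and taking $\alpha=1$ asks for a regret bound. Our contributions are as follows.

1. We characterize the attainable pairs for every $K$, every loss satisfying Assumption 1, and both classes of rules (Section 2.1).
2. We give an algorithm that approaches every attainable pair (Section 2.2).
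3. We compute the optimal factors for four standard losses, along with the exact factors of the predictor of [3] (Section 2.3).
4. We solve the case of unrestricted shifts explicitly, and show that all our lower bounds for these two classes survive $o(n)$ bits of information about the shift (Section 3).

## 2 Results for Unknown Covariate Shift

Definition 1 ranges over all ensembles, labelings and shifts. The answer involves only the weight and label of one random example.

**Definition 2 (Probe).** A *probe* is a finitely supported distribution $P$ of a pair $(\rho,Y)\in W_K\times\{0,1\}$. Its *Bayes risks* for the two classes are
$$R_{\rm blind}(P)=\mathbb E[\rho]\,H\!\left(\frac{\mathbb E[\rho Y]}{\mathbb E[\rho]}\right),\qquad R_{\rm local}(P)=\mathbb E\big[\rho\,H(\mathbb E[Y\mid\rho])\big].$$
For $\theta\in[0,1]$, its *mixed entropy* is
$$U_\theta(P)=\mathbb E\big[\rho\,H(\theta Y+(1-\theta)\mathbb EY)\big].$$

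The Bayes risks are the minima of $\mathbb E[\rho\,\ell_Y(g)]$ over constants $g$ and over functions $g$ of $\rho$, respectively.

### 2.1 Solution of the Game

**Theorem 3.** Fix $K\in(1,\infty]$ and either class of rules, with Bayes risk $R$. The pair $(\alpha,\beta)$ is attainable if and only if there is $\theta\in[0,1]$ such that
$$R(P)\le\alpha\,U_\theta(P)+\beta\,\mathbb E[\rho]\qquad\text{for every probe }P. \tag{3}$$
If there is no such $\theta$, then on some ensemble of $\pm1$ classifiers, every rule in the class violates (2) for some shift and some labeling $q\in Q\cap\{0,1\}^n$.

The parameter $\theta$ has a direct meaning in the lower bound. There, the ensemble leaves many candidate labelings open, each paired with its own shift. Against a predictor who knows the shift, the adversary puts weight $\theta$ on the matching labeling and spreads the rest over the others. This yields $U_\theta$. A predictor who does not know the shift must serve all the candidates together, and pays $R$.

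### 2.2 Ensemble Aggregation Algorithm

Write $B=\alpha H+\beta$. The algorithm uses a dual form of (3), which does not depend on the ensemble.

**Lemma 4.** Let $K<\infty$, let $\theta$ satisfy (3), and let $\epsilon>0$. There are a bounded function $D:[0,1]\to[-\Lambda,\Lambda]$ and points $s(\pi,\rho)\in S$ such that
$$\rho\,\big[s_y(\pi,\rho)-B(\theta y+(1-\theta)\pi)\big]\le(y-\pi)D(\pi)+\epsilon \tag{4}$$
for all $\pi\in[0,1]$, $\rho\in[1,K]$ and $y\in\{0,1\}$. In the blind case, $s$ does not depend on $\rho$.

**Learning:** Let $T=\lceil\Lambda^2/\epsilon^2\rceil$. Start from any $w^1\in Q$, and let $w^{t+1}$ be the Euclidean projection of $w^t+D(w^t)/(\Lambda\sqrt T)$ onto $Q$.

**Prediction:** On example $j$ with weight $\rho$, predict $g\big[\frac1T\sum_{t=1}^T s(w^t_j,\rho)\big]$.

**Theorem 5.** This rule satisfies (2) up to an additive $2\epsilon$.

Each step is a convex quadratic program, and the number of steps is independent of $n$ and $p$. For a fixed bounded loss and fixed $\alpha,\beta$, it is $O(K^2/\epsilon^2)$.

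### 2.3 Examples of Different Losses

Write $a=(1+g)/2$. The following losses are normalized as in [3]. In each, $\ell_0$ is obtained from $\ell_1$ by replacing $a$ with $1-a$.

| Loss | $\ell_1$ | $H(q)$ |
|---|---|---|
| 0-1 | $1-a$ | $\min(q,1-q)$ |
| Square | $(1-a)^2$ | $q(1-q)$ |
| AdaBoost | $\sqrt{(1-a)/a}$ | $2\sqrt{q(1-q)}$ |
| Log | $-\ln a$ | $-q\ln q-(1-q)\ln(1-q)$ |

Let $g^*$ be the minimax predictor of [3] for the unweighted pool.

**Theorem 6.** For $1<K<\infty$, the smallest $\alpha$ for which (2) can be guaranteed on all ensembles with $\beta=0$ is as follows.

| Loss | The predictor $g^*$ | Best blind rule | Best local rule |
|---|---|---|---|
| 0-1 | $\frac{3K-1}{K+1}$ | $2-\frac1K$ | $2-\frac1K$ |
| Square | $\left(\frac{2K}{K+1}\right)^2$ | $\left(\frac{2K}{K+1}\right)^2$ | $\left(\frac{2K}{K+1}\right)^2$ |
| AdaBoost | $\frac{K+1}2$ | $\sqrt K$ | $\frac{K+1}{2\sqrt K}$ |
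| Log | $K$ | $K$ | $K$ |

The proof identifies an optimal blind rule in each case.

- **0-1 loss.** It comes from one linear program, which maximizes the truncated entropy $\langle\min(q,1-q,\frac1{2K})\rangle$ over $Q$.
- **Square loss.** The predictor $g^*$ is optimal for every $K$ simultaneously.
- **AdaBoost loss.** It is optimal to divide the scores of $g^*$ by $\sqrt K$ before applying the sigmoid.
- **Log loss.** No rule improves on the trivial factor.

In three of the four rows the last two columns agree. For those losses the entire worst-case price comes from being unable to retrain.

### 2.4 Related Work and Technical Discussion

The closest work is [3, Sec. 3.1]. Liu and Ziebart [8] and Segovia-Martín, Mazuelas and Liu [10] also derive minimax classifiers from moment constraints under covariate shift. They use the density ratio, or an estimate of it, during training. Distributionally robust methods [5, 13] minimize the largest risk over a set of shifts, and do not compare with a separate optimum for each shift.

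Comparing with each shift's own optimum is the criterion of Agarwal and Zhang [1]. They learn from labeled data, and their bounds contain the best achievable uniform regret as a parameter. Theorem 3 evaluates the worst case of the corresponding quantity in the aggregation game. Kim et al. [7] obtain one predictor that adapts to many shifts through multicalibration. That requires label statistics indexed by the shifts, which $\mathbf b$ does not supply.

The form of Theorem 3 is modeled on Vovk's description of the attainable pairs of constants for prediction with expert advice [12]. The limits $2$ and $4$ in Theorem 6 echo the classical factor $2$ for interpolatory algorithms in optimal recovery [11].

Our algorithm is Zinkevich's online gradient method [15]. We do not need $D$ to be monotone, because the inequality we use only has to hold on average over the iterates. The same idea underlies expected variational inequalities [14]. Convexity of $S$ then merges the iterates into one rule.

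Our constants are worst cases over ensembles, and a particular ensemble may allow better ones. We do not treat deterministic rules for losses with a non-convex potential well.

## 3 Extensions

### 3.1 Unrestricted Shifts

When $K=\infty$, the two classes have the same attainable pairs, and (3) becomes explicit.

**Corollary 7.** For $K=\infty$ and either class, $(\alpha,\beta)$ is attainable if and only if, for some $\theta\in[0,1]$,
$$(B(0),B(\theta))\in S\quad\text{and}\quad(B(1-\theta),B(1))\in S.$$

For a symmetric loss, $H$ is largest at $1/2$, so we may take $\theta=1/2$. This gives the full tradeoff between $\alpha$ and $\beta$.

| Loss | Attainable exactly when | Optimal regret ($\alpha=1$) |
|---|---|---|
| 0-1 | $\alpha+4\beta\ge2$ | $1/4$ |
| Square | $\sqrt\beta+\sqrt{\beta+\alpha/4}\ge1$ | $9/64$ |
| AdaBoost | $\beta(\alpha+\beta)\ge1$ | $(\sqrt5-1)/2$ |
| Log | $\beta\ge\ln(1+2^{-\alpha})$ | $\ln(3/2)$ |

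### 3.2 Partial Information About the Shift

**Theorem 8.** Suppose $(\alpha,\beta)$ is not attainable by one of the two classes. Then there is $\delta>0$ such that the following holds for infinitely many $n$. There are an ensemble of $O(n)$ classifiers with values $\pm1$ on $n$ examples, and a distribution over pairs $(r,q)\in W_K^n\times(Q\cap\{0,1\}^n)$. For any message $M$ with mutual information $I(M;(r,q))\le\delta n$, and any rule in the class chosen as a function of $M$,
$$\mathbb E\big[\langle r\,\ell(q,g(r))\rangle-\alpha V(r)-\beta\langle r\rangle\big]\ge\delta.$$
The shifts in the support are permutations of one another, with entries at most a constant $K'$ independent of $n$.

So neither randomization nor knowledge of the histogram of weights helps. A labeled sample from the shifted distribution carries at most $\ln(2K')$ nats, since its law has density at most $2K'$ relative to the uniform law on $[n]\times\{0,1\}$. Improving on any entry in the last two columns of Theorem 6 therefore takes $\Omega(n)$ such samples in the worst case.

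## A Proofs and Supporting Results

### A.1 Proof of Theorem 3: The Lower Bound

We first show that $\pm1$ classifiers can realize any rational polytope of labelings.

**Lemma 9.** Let $Z\subseteq[0,1]^d$ be a nonempty rational polytope, and let $\mu$ be a positive rational probability vector on $[d]$. There is a $\pm1$ ensemble whose examples form $d$ blocks of sizes $\mu_un$, such that $Q$ consists exactly of the block-constant vectors whose block values form a point of $Z$.

*Proof.* In the coordinates $z=2q-\mathbf 1$, describe $Z$ by inequalities $\sum_u c_uz_u\ge c_0$ with integer coefficients. Choose $n$ so that every block size is an even integer, at least twice the largest absolute coefficient.

Include every $\pm1$ vector that sums to zero on each block, with correlation bound $0$. These vectors come in opposite pairs, so they force $z$ to be orthogonal to all of them. For $j\ne j'$ in one block, two of them differ by $2(e_j-e_{j'})$. Hence these constraints say exactly that $z$ is block-constant. It is enough to keep a basis and its negatives, which is at most $2n$ classifiers.

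For each inequality describing $Z$, add a $\pm1$ vector whose sum over block $u$ is $2c_u$, with correlation bound $2c_0/n$. ∎

*Proof of necessity in Theorem 3.* Suppose no $\theta$ satisfies (3).

*Step 1: a mixture of probes defeats every $\theta$.* The function
$$f_P(\theta)=R(P)-\alpha U_\theta(P)-\beta\,\mathbb E_P[\rho]$$
is continuous and convex in $\theta$. The open sets $\{f_P>0\}$ cover $[0,1]$, so those of finitely many probes $P_t$ already do. By the minimax theorem, some probability vector $\nu$ has $\min_\theta\sum_t\nu_tf_{P_t}(\theta)>0$.

For a fixed finite support, $f_P(\theta)$ is jointly continuous in $\theta$ and the probabilities of $P$. So we may take $\nu$ and all the $P_t$ to have positive rational probabilities. Put
$$\bar R=\sum_t\nu_tR(P_t),\qquad \bar U=\max_\theta\sum_t\nu_tU_\theta(P_t),\qquad\bar\rho=\sum_t\nu_t\mathbb E_{P_t}[\rho].$$
Then $\bar R>\alpha\bar U+\beta\bar\rho$.

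*Step 2: the ensemble.* Fix an integer $k$. Draw $t\sim\nu$, and then draw $(\rho_1,Y_1),\dots,(\rho_k,Y_k)$ independently from $P_t$. Create one block for each outcome of this experiment, with mass equal to its probability. An average over examples is then an expectation over the experiment.

For $i\in[k]$, let the shift $r^i$ and the labeling $q^i$ take the values $\rho_i$ and $Y_i$ on each block. Lemma 9 gives a $\pm1$ ensemble with
$$Q=\operatorname{conv}\{q^1,\dots,q^k\}.$$
The vectors $r^i$ are permutations of one another, and $\langle r^i\rangle=\bar\rho$.

*Step 3: the value when the shift is known.* Let $\lambda$ range over probability vectors on $[k]$. Use (1), and then Jensen's inequality conditionally on $(t,\rho_i,Y_i)$:
$$V(r^i)=\max_\lambda\mathbb E\Big[\rho_iH\Big(\sum_l\lambda_lY_l\Big)\Big]\le\max_\lambda\mathbb E\big[\rho_iH(\lambda_iY_i+(1-\lambda_i)\mathbb E_{P_t}Y)\big]=\bar U. \tag{5}$$

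*Step 4: the loss when the shift is unknown.* Suppose $i$ is drawn from $\lambda$. At any one example, the weight and label then follow the probe $P^\lambda$ that puts mass $\lambda_i$ on that example's pair $(\rho_i,Y_i)$. So every rule in the class satisfies
$$\sum_i\lambda_i\langle r^i\,\ell(q^i,g(r^i))\rangle\ge\Phi(\lambda):=\mathbb E[R(P^\lambda)]. \tag{6}$$

Let $\lambda^\circ$ be uniform. Then $P^{\lambda^\circ}$ is the empirical distribution of $k$ draws from $P_t$. The function $R$ is bounded and continuous on distributions over the support of $P_t$. By the law of large numbers, $\Phi(\lambda^\circ)\to\bar R$ as $k\to\infty$. Fix $k$ so large that
$$\gamma:=\Phi(\lambda^\circ)-\alpha\bar U-\beta\bar\rho>0. \tag{7}$$
By (5)–(7), every rule violates (2) by at least $\gamma$ at some pair $(r^i,q^i)$. ∎

### A.2 Proof of Theorem 3: The Upper Bound

Abbreviate $B_y(\pi)=B(\theta y+(1-\theta)\pi)$. Condition (3) says that $R(P)\le\mathbb E[\rho B_Y(\mathbb EY)]$.

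*Proof of Lemma 4.* Consider pairs $\mathbf s=(s^1,s^K)\in S\times S$, restricted to $s^1=s^K$ in the blind case. These form a convex set. A probe supported on $\{1,K\}\times\{0,1\}$ has $R(P)=\inf_{\mathbf s}\mathbb E[\rho s^\rho_Y]$.

Fix $\pi$. The probes on this support with $\mathbb EY=\pi$ form a compact convex set. Over that set,
$$\max_P\mathbb E\big[\rho(s^\rho_Y-B_Y(\pi))\big]=\pi A_1+(1-\pi)A_0,\qquad A_y:=\max_{\rho\in\{1,K\}}\rho\,(s^\rho_y-B_y(\pi)).$$
By (3) and the minimax theorem, some $\mathbf s$ makes this quantity less than $\epsilon$. By continuity, the same $\mathbf s$ works in a neighborhood of $\pi$. By compactness, we can therefore choose $\mathbf s$ as a step function of $\pi$ with finitely many values.

Put $D(\pi)=A_1-A_0$, which is then bounded. The identity
$$A_y=\pi A_1+(1-\pi)A_0+(y-\pi)D(\pi)$$
gives (4) for $\rho\in\{1,K\}$, with $s(\pi,\rho)=s^\rho$.

For intermediate $\rho$, interpolate between $s^1$ and $s^K$ affinely in $1/\rho$. The result lies in $S$. After division by $\rho$, both sides of (4) are affine in $1/\rho$, so (4) holds on all of $[1,K]$.

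For a bounded loss, $s^1$ and $s^K$ may be lowered to actual loss vectors $(\ell_0(g),\ell_1(g))$. This gives $\Lambda=O(K)$. ∎

*Proof of Theorem 5.* Fix $q\in Q$ and $r\in W_K^n$, and put $\eta=1/(\Lambda\sqrt T)$. Projection onto $Q$ does not increase the distance to $q$, so
$$\langle(w^{t+1}-q)^2\rangle\le\langle(w^t-q)^2\rangle-2\eta\langle(q-w^t)D(w^t)\rangle+\eta^2\Lambda^2.$$
Summing over $t$ gives
$$\frac1T\sum_t\langle(q-w^t)D(w^t)\rangle\le\frac1{2\eta T}+\frac{\eta\Lambda^2}2\le\epsilon. \tag{8}$$

Apply (4) with $\pi=w_j^t$ and $\rho=r_j$. Average over $y\sim\text{Bernoulli}(q_j)$ and over $j$. Since $B$ is concave,
$$\big\langle r\,[q\,s_1(w^t,r)+(1-q)s_0(w^t,r)]\big\rangle\le\langle r\,B(\theta q+(1-\theta)w^t)\rangle+\langle(q-w^t)D(w^t)\rangle+\epsilon.$$
The point $\theta q+(1-\theta)w^t$ lies in $Q$. By (1), the first term on the right is at most $\alpha V(r)+\beta\langle r\rangle$.

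Now average over $t$. By the definition of $g[\cdot]$, the left side becomes an upper bound on the rule's loss. Inequality (8) finishes the proof. ∎

*Proof of sufficiency in Theorem 3.* It remains to remove $\epsilon$ and to allow $K=\infty$. Each class of rules is compact in the product topology. For each $(r,q,\epsilon)$, the rules satisfying (2) at $(r,q)$ with slack $\epsilon$ form a closed set.

Finitely many such requirements involve only weights below some finite bound, for which (3) still holds. So Theorem 5 satisfies them simultaneously. By compactness, one rule satisfies all of them. ∎

### A.3 Proof of Theorem 6

The optimal local factor is at most the optimal blind factor, which is at most the factor of $g^*$. The bounds below therefore determine the whole table. For the upper bounds we use a one-step form of the preceding argument.

**Lemma 10.** Let $w\in Q$ and $\theta\in[0,1]$. Let $E_0,E_1\in(-\infty,\infty]^n$ satisfy $\langle qE_1+(1-q)E_0\rangle\le0$ for all $q\in Q$. Suppose a blind rule $g$ satisfies, componentwise and for all $\rho\in[1,K]$ and $y\in\{0,1\}$,
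$$\rho\,[\ell_y(g)-\alpha H(\theta y+(1-\theta)w)]\le E_y. \tag{9}$$
Then $g$ satisfies (2) with $\beta=0$.

*Proof.* Take $\rho=r_j$, and average over $y\sim\text{Bernoulli}(q_j)$ and over $j$. Concavity and (1) give
$$\langle r\,\ell(q,g)\rangle\le\alpha\langle r\,H(\theta q+(1-\theta)w)\rangle\le\alpha V(r).\qquad∎$$

We drop the index $j$ when checking (9).

**Upper bounds for $g^*$.** Let $w$ maximize $\langle H\rangle$ over $Q$. By (1), $\langle\ell(q,g^*)\rangle\le\langle H(w)\rangle$ for all $q\in Q$. So for any $c>0$ we may use
$$E_y=c\,(\ell_y(g^*)-H(w)). \tag{10}$$
Taking $q=w$ also shows that $g_j^*$ minimizes $\ell(w_j,\cdot)$ for every $j$. Write $\ell_y=\ell_y(g^*)$ in the next four cases.

*Log loss.* We have $\langle r\,\ell(q,g^*)\rangle\le KV(\mathbf 1)\le KV(r)$.

*Square loss.* Let $c=2K/(K+1)$, so that $K(2-c)=c$. Take $\theta=1-1/c$ and $\alpha=c^2$. Here $\ell_y=(y-w)^2$, and expanding the quadratic gives
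$$\alpha H(\theta y+(1-\theta)w)=cH(w)+(c-1)\ell_y.$$
The left side of (9) is thus $\rho[(2-c)\ell_y-cH(w)]$, which is at most $c\ell_y-cH(w)$.

*0-1 loss.* Keep the same $c$, and take $\alpha=2c-1=\frac{3K-1}{K+1}$ and $\theta=(c-1)/\alpha$. By symmetry it suffices to treat $y=1$, for which
$$\alpha H(\theta+(1-\theta)w)=\min\{c-1+cw,\ c(1-w)\}.$$
If $w\le\frac12$ and $\ell_1=1$, then (9) follows from
$$\rho(2-c-cw)\le c(1-w)\qquad\text{and}\qquad\rho(1-c(1-w))\le K(1-\tfrac c2)=\tfrac c2\le c(1-w).$$
If $w\ge\frac12$ and $\ell_1=0$, then (9) reads $-\rho c(1-w)\le-c(1-w)$. Other values of $\ell_1$ occur only at $w=\frac12$, and follow because (9) is affine in $\ell_1$.

*AdaBoost loss.* Take $\theta=0$, $c=K$ and $\alpha=(K+1)/2$. It suffices to check $\rho\in\{1,K\}$. At $\rho=K$, (9) holds because $\alpha\ge1$. At $\rho=1$ it reduces to $\ell_y\ge H(w)/2=\sqrt{w(1-w)}$, which holds because $g^*$ predicts $a=w$.

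**An optimal blind rule for 0-1 loss.** Let $w$ now maximize $\langle G\rangle$ over $Q$, where $G(x)=\min(x,1-x,\frac1{2K})$ on $\mathbb R$. By optimality, there are supergradients $d_j\in[-1,1]$ of $G$ at $w_j$ with $\langle(q-w)d\rangle\le0$ for all $q\in Q$. Take $E_y=(y-w)d$, and predict
$$a=(1-|d|)\,w+\max(-d,0).$$

Let $\alpha=2-1/K$ and $\theta=1-1/\alpha$. The term $\alpha H(\theta y+(1-\theta)w)$ equals $\min(1-\frac1K+w,\,1-w)$ for $y=1$, and $\min(w,\,2-\frac1K-w)$ for $y=0$. We check three cases.

- If $\frac1{2K}\le w\le1-\frac1{2K}$ and $(a,d)=(w,0)$, both sides of (9) vanish.
- If $w\le\frac1{2K}$ and $(a,d)=(0,1)$, then (9) reads $\rho(\frac1K-w)\le1-w$ and $-\rho w\le-w$. Both hold.
- The case $w\ge1-\frac1{2K}$ and $(a,d)=(1,-1)$ is symmetric.

Any other $(a,d)$ occurs at a breakpoint of $G$, and is a convex combination of two cases that apply there. Since (9) is affine in $(a,d)$, it always holds.

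**An optimal blind rule for AdaBoost loss.** Return to the maximizer $w$ of $\langle H\rangle$, and use (10) with $\theta=0$ and $c=\alpha=\sqrt K$. Let $m=\ell_0(g^*)-\ell_1(g^*)$ be the score of $g^*$, and let $g$ have score $m/\sqrt K$.

If $m$ is infinite, then $g=g^*$ and $H(w)=0$, and (9) is immediate. Otherwise assume $m\ge0$ by symmetry. Since $\ell_0\ell_1=1$,
$$\ell_1(g)=\frac{2\sqrt K}{\sqrt{m^2+4K}+m}\le\frac{2\sqrt K}{\sqrt{m^2+4}+m}=\sqrt K\,\ell_1(g^*).$$
Also $\ell_1(g^*)\le H(w)$. So $x:=\ell_1(g)-\sqrt KH(w)$ satisfies $x\le E_1\le0$. For $y=1$ we get $\rho x\le E_1$. For $y=0$ we get $\rho(x+m/\sqrt K)\le E_1+\sqrt Km=E_0$.

**The local upper bound for AdaBoost loss.** We verify (3) with $\theta=0$. From $(\rho-1)(K-\rho)\ge0$ we obtain a form of Kantorovich's inequality [6]:
$$\mathbb E\rho^2\le(K+1)\mathbb E\rho-K\le\frac{(K+1)^2}{4K}(\mathbb E\rho)^2.$$
By Cauchy–Schwarz and the concavity of $H^2$,
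$$R_{\rm local}(P)\le\sqrt{\mathbb E\rho^2}\;H(\mathbb EY)\le\frac{K+1}{2\sqrt K}\,U_0(P).$$

**Lower bounds for 0-1, square and log loss.** Suppose $\theta$ satisfies (3) for local rules with $\beta=0$. Consider the probe that gives $(K,1)$, $(K,0)$ and $(1,0)$ the probabilities $\pi$, $\xi-\pi$ and $1-\xi$. Condition (3) becomes
$$K\xi H(\pi/\xi)\le\alpha\big[K\pi H(\theta+(1-\theta)\pi)+(K(\xi-\pi)+1-\xi)\,H((1-\theta)\pi)\big].$$
Divide by $H(\pi)$, let $\pi\to0$, and then let $\xi\to0$.

For log loss, $H(x\pi)/H(\pi)\to x$ for fixed $x\ge0$, and $\pi/H(\pi)\to0$. Hence $K\le\alpha(1-\theta)\le\alpha$.

For the other two losses, $H(\pi)/\pi\to1$, and we obtain
$$K\le\alpha\,[KH(\theta)+1-\theta]. \tag{11}$$
For square loss the bracket is $(1-\theta)(1+K\theta)\le(K+1)^2/(4K)$. So $\alpha\ge(2K/(K+1))^2$.

For 0-1 loss, the probe with $\rho=1$ and a fair label gives $\alpha(1-\theta)\ge1$. Since $H(\theta)\le\theta$, (11) yields
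$$K\le\alpha K-(K-1)\alpha(1-\theta)\le\alpha K-(K-1).$$
So $\alpha\ge2-1/K$.

**Lower bounds for AdaBoost loss.** Here $H(x)\le\min(1,2\sqrt x)$. So every probe with $\mathbb EY=\pi$ has $U_\theta\le K\pi+2\sqrt\pi\,\mathbb E\rho$ for all $\theta$. We let $\pi\to0$.

For blind rules, take $\rho=K$ when $Y=1$ and $\rho=1$ otherwise. Then $R_{\rm blind}=2\sqrt{K\pi(1-\pi)}$ and $\mathbb E\rho\to1$, so $\alpha\ge\sqrt K$.

For local rules, take $\rho=K$ with probability $1/(K+1)$ and $\rho=1$ otherwise. Then $\mathbb E\rho=2K/(K+1)$ and $\mathbb E\rho^2=K$. Let $\mathbb E[Y\mid\rho]=\pi\rho^2/K$. Then $R_{\rm local}=(2+o(1))\sqrt{K\pi}$, so $\alpha\ge(K+1)/(2\sqrt K)$.

**Lower bounds for $g^*$.** Both examples use Lemma 9 with rational parameters.

*AdaBoost loss.* Take two blocks of masses $\pi$ and $1-\pi$, constrained by $\langle q\rangle=\pi$. The constant vector $\pi$ maximizes $\langle H\rangle$, so $g^*$ predicts $a=\pi$ everywhere. With block weights $(K,1)$ and labels $(1,0)$, its loss is $(K+1)\sqrt{\pi(1-\pi)}$.

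Every feasible labeling is at most $\pi/(1-\pi)$ on the second block. Hence $V(r)\le K\pi+2\sqrt{\pi(1-\pi)}$. Letting $\pi\to0$ gives the factor $(K+1)/2$.

*0-1 loss.* Take $0<v<\frac12$ and three blocks whose masses satisfy $\mu_1+(1-v)\mu_2=v\mu_3$. Let the feasible block values be
$$(t,\ v+(1-v)t,\ v(1-t)),\qquad t\in[0,1].$$
The mean $\langle q\rangle$ is constant on this segment, and $H(q)\le q$ with equality at $t=0$. So $t=0$ maximizes $\langle H\rangle$. All coordinates there are below $\frac12$, so $g^*$ predicts $a=0$ everywhere. With weights $(K,K,1)$ and $t=1$, its loss is $K(\mu_1+\mu_2)$.

Let $v\to\frac12$, and let $\mu$ tend to a multiple of $(K+1,\,2K-2,\,4K)$, which is compatible with the constraint on the masses. Up to that common multiple, the loss tends to $K(3K-1)$, while
$$V(r)\to K(K+1)\max_t\,[\min(t,1-t)+1-t]=K(K+1).$$
The ratio tends to $(3K-1)/(K+1)$. ∎

### A.4 Proofs from Section 3

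*Proof of Corollary 7.* The two points in the statement are $(B_0(\pi),B_1(\pi))$ at $\pi=0$ and $\pi=1$.

Suppose both lie in $S$. The functions $B_y$ are concave, and $S$ is convex and upward closed. So $(B_0(\pi),B_1(\pi))\in S$ for every $\pi$. Hence $R_{\rm local}(P)\le R_{\rm blind}(P)\le\mathbb E[\rho B_Y(\mathbb EY)]$, which is (3).

Conversely, (3) for either class implies (3) for local rules. Fix $\tau\in[0,1]$ and $\pi\in\{0,1\}$, and consider the following probe. With probability $\xi$, let $\rho=L$ and $Y\sim\text{Bernoulli}(\tau)$. Otherwise let $\rho=1$ and $Y=\pi$. Divide (3) by $\xi L$, let $L\to\infty$, and then let $\xi\to0$. This gives
$$H(\tau)\le\tau B_1(\pi)+(1-\tau)B_0(\pi)\qquad\text{for all }\tau.$$
The set $S$ is closed, convex and upward closed, so it is the intersection of the half-planes $\{s:\tau s_1+(1-\tau)s_0\ge H(\tau)\}$. Both points therefore lie in $S$. ∎

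*Proof of Theorem 8.* By Theorem 3, no $\theta$ satisfies (3). Take the instance of Section A.1, with $n_0$ examples and gap $\gamma$. Form $N$ copies of it, and let $Q$ be the product of their polytopes. The coefficients of the defining inequalities are unchanged, so the construction of Lemma 9 realizes $Q$ with $n=Nn_0$ examples and $O(n)$ classifiers.

Choose $J_1,\dots,J_N\in[k]$ independently and uniformly, and give copy $l$ the pair $(r^{J_l},q^{J_l})$. Then $\langle r\rangle=\bar\rho$. The maximum in (1) splits over the copies, so (5) gives $V(r)\le\bar U$.

Generate $M$ from $(r,q)$, and let $\lambda^l$ be the posterior distribution of $J_l$ given $M$. Since the $J_l$ are independent,
$$\sum_l\mathbb E\,\mathrm{KL}(\lambda^l\,\|\,\lambda^\circ)=\sum_lI(M;J_l)\le I(M;J_1,\dots,J_N)\le\delta Nn_0.$$
The inequalities of Pinsker and Jensen give $\frac1N\sum_l\mathbb E\|\lambda^l-\lambda^\circ\|_1\le\sqrt{2\delta n_0}$.

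Conditionally on $M$ the rule is fixed. By (6), its expected average loss on copy $l$ is at least $\Phi(\lambda^l)$. The function $\Phi$ is continuous on the simplex and does not depend on $N$. So for a sufficiently small $\delta\le\gamma/2$, independent of $N$, the expected loss is at least
$$\Phi(\lambda^\circ)-\gamma/2\ \ge\ \alpha\bar U+\beta\bar\rho+\delta.\qquad∎$$
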